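# ON THE HÖLDER CALMNESS OF LINEARLY PERTURBED CONVEX AND DC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds that hold for every right-hand side, without a constraint qualification, are usually derived from polyhedral or analytic structure. We show that in two finite-dimensional settings a typical linear perturbation can replace this structure. If $F:\mathbb R^n\rightrightarrows\mathbb R^m$ has a compact convex graph, then for almost every matrix $A$ the mapping $(F+A)^{-1}$ is Hölder continuous on its whole domain, of every order below $1/(m+1)$. This threshold is sharp. If $f$ is a difference of convex (DC) functions, possibly restricted by a calm DC constraint system, then for almost every tilt its sublevel set mapping is calm of order $1/2$ at every point and every level. The corresponding subdifferential estimates are false. We construct a DC function on the plane for which, on a set of tilts of positive measure, the Kurdyka–Łojasiewicz inequality fails and the stationary point mapping is calm of no positive order.

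**Key words.** calmness, Hölder error bounds, convex multifunctions, DC functions, generic properties, quadratic growth, Kurdyka–Łojasiewicz inequality

**AMS subject classifications.** 90C31, 49J53, 52A20, 90C26

## 1. Introduction

Calmness converts the residual of a constraint system into a bound on the distance to its solutions. Exact penalties, growth conditions, and stability estimates all depend on such a bound. This paper asks how much calmness a typical system retains at the points where the usual criteria fail.

A multifunction $M:\mathbb R^m\rightrightarrows\mathbb R^n$ is *calm of order* $\gamma>0$ at $(\bar y,\bar x)\in\operatorname{Gph}M$ if there are $L>0$ and neighborhoods $\mathcal V$ of $\bar y$ and $\mathcal U$ of $\bar x$ such that
$$d(x,M(\bar y))\le L\|y-\bar y\|^\gamma\qquad\forall y\in\mathcal V,\ \forall x\in M(y)\cap\mathcal U .$$
For $\gamma=1$ this is ordinary calmness.

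Henrion and Outrata [15] and Henrion, Jourani, and Outrata [14] obtained criteria for calmness in which only the *boundary* of a subdifferential or a normal cone has to be avoided. For example, let $f$ be locally Lipschitz and Clarke regular, and put
$$f_v(x):=f(x)-\langle v,x\rangle,\qquad M_v(y):=\{x\mid f_v(x)\le y\}.\tag{1.1}$$
Then $M_v$ is calm at $(f_v(\bar x),\bar x)$ provided that
$$v\notin\operatorname{bd}\partial f(\bar x).\tag{1.2}$$
In [14], conditions of this type lead to calculus rules, first-order growth, and stability of solutions. More general first-order criteria, and their behavior under perturbations, are studied in [11], [6].

The boundary in (1.2) is a null set. At a given point, therefore, almost every tilt produces calmness. The quantifiers cannot be exchanged: for $f=\|\cdot\|^2$, every tilt has a point at which both (1.2) and calmness fail. Boundary points are thus unavoidable, and one would like a single perturbation that controls all of them at once.

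Two classical sources of estimates remain available at such points. Polyhedral multifunctions are calm everywhere [16], [21]. Analytic and semialgebraic systems are calm of some positive order by the Łojasiewicz inequality; see [20] and, for explicit orders, [4], [24]. Convexity alone gives no order, as $\exp(-1/x^2)\le y$ shows near the origin.

Among generic results, Alexandrov's theorem gives quadratic growth at the minimizer for almost every tilt of a convex function (cf. [22]). For tame data there are Ioffe's Sard theorem [17], the generic strong regularity of semialgebraic critical points [8], and the generic strict saddle property of weakly convex semialgebraic functions [5]. Without tameness, the results closest to ours are qualitative. Ewald, Larman, and Rogers [9] and Zalgaller [25] showed that, for almost every subspace, no supporting flat of a convex body parallel to that subspace touches it along a segment. Fu, Pokorný, and Rataj [10] bounded the size of the subdifferential graph of a DC function, which implies that almost every tilt has locally finitely many critical points. Error bounds for particular classes of DC systems are found in [19].

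Our first result concerns the mappings
$$M_A(y):=\{x\in\mathbb R^n\mid y\in F(x)+Ax\},\qquad A\in\mathbb R^{m\times n}.\tag{1.3}$$
If $\operatorname{Gph}F$ is any compact convex set, then for almost every $A$ the mapping $M_A$ is Hölder continuous on its entire domain, of every order below $1/(m+1)$ (Theorem 3.2). The threshold does not depend on the number of variables and cannot be raised (Example 3.4). It follows that Robinson's theorem [21] has a counterpart for finite unions of arbitrary closed convex sets: for almost every $A$, calmness of these orders holds at every point of the graph.

Our second result concerns (1.1) for nonconvex $f$. Its only hypothesis is that the number of local minimizers of $f+\frac12\|\cdot\|^2-\langle z,\cdot\rangle$ in each bounded set be locally integrable in $z$. This covers all DC functions, DC programs with calm constraints, and all lower semicontinuous definable functions. For almost every $v$, the mapping $M_v$ is then calm of order $1/2$ at every point of its graph, saddle points included (Theorem 4.2).

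Such estimates are normally deduced from lower bounds on subgradients; see, e.g., [18]. Our third result shows that for DC functions these lower bounds can fail on a set of tilts of positive measure (Theorem 5.3).

The proofs borrow three classical tools: the cap covering method of [9], [2], the contact set argument of Alexandrov, Bakelman, and Pucci [12, Chapter 9], and the Hardy–Littlewood maximal inequality.

Section 2 fixes the notation. Sections 3 and 4 treat convex systems and nonconvex inequalities, respectively. Section 5 contains applications to error bounds and to the stability of local solutions, followed by the counterexample.

## 2. Notation and basic concepts

Vectors carry the Euclidean norm and matrices the operator norm. We write $B(x,r)$ for a closed ball, $\mathbb B$ for the closed unit ball, $|E|$ for the Lebesgue outer measure of a set, and $t_+=\max\{t,0\}$. The indicator function of $C$ is $\iota_C$, and $\partial$ is the limiting subdifferential. For a convex function $U$ with conjugate $U^*$, the $\delta$-subdifferential is
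$$\partial_\delta U(\zeta)=\{z\mid U^*(z)+U(\zeta)-\langle\zeta,z\rangle\le\delta\}.$$

A function on $\mathbb R^n$ is *DC* if it is the difference of two finite convex functions. A mapping is DC if its components are. Sums, finite maxima and minima, and compositions of DC mappings are DC [13].

For a finite Borel measure $\mu$ on $\mathbb R^n$, let $\mu^*(v)=\sup_{r>0}\mu(B(v,r))/|B(v,r)|$. The maximal inequality [23, Theorem 7.4] states that
$$|\{v\mid\mu^*(v)>t\}|\le 3^n\mu(\mathbb R^n)/t\qquad(t>0).\tag{2.1}$$

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous. Local minimizers are always required to have finite value, and $S(v)$ denotes the set of local minimizers of $f_v$. Put
$$f^z(x):=f(x)+\tfrac12\|x\|^2-\langle z,x\rangle,$$
and let $N_R(z)$ be the number of local minimizers of $f^z$ in $\operatorname{int}R\mathbb B$.

To see that this count is measurable, enumerate the closed balls $B_i$ with rational center and radius that meet $\operatorname{dom}f$. The function $z\mapsto-\min_{B_i}f^z$ is finite and convex, and every minimizer is a subgradient of it. Hence, outside a Borel null set of $z$, all these minimizers $p_i(z)$ are unique and are Borel functions of $z$. For such $z$, the local minimizers of $f^z$ are exactly the points $p_i(z)$ lying in $\operatorname{int}B_i$. In particular, they are strict, and there are countably many.

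**DEFINITION 2.1.** *A proper lower semicontinuous function $f$ satisfies* condition (F) *if*
$$I_R:=\int_{2R\mathbb B}N_R(z)\,dz<\infty\qquad\forall R>0 .$$

## 3. Calmness of convex systems

We first need a version of the cap covering theorem of [9], [2] for $\delta$-subdifferentials. Its proof is short, and we include it.

**PROPOSITION 3.1.** *Let $H:\mathbb R^p\to\mathbb R$ be convex, $U=H+\frac12\|\cdot\|^2$, and $Z\subset\mathbb R^p$ be compact. For $0<\delta\le1$ put $E(\zeta)=\partial_\delta U(\zeta)-\partial_\delta U(\zeta)$. Then $E(\zeta)\supset\sqrt\delta\,\mathbb B$. Moreover, there are finitely many $\zeta_i\in Z$ such that $\sum_i|E(\zeta_i)|$ is bounded independently of $\delta$ and each $\zeta\in Z$ admits an index $i$ with*
$$E(\zeta)\subset8p\,E(\zeta_i),\qquad|\langle\zeta-\zeta_i,e\rangle|\le8p\,\delta\quad\forall e\in E(\zeta_i).\tag{3.1}$$

*Proof.* The compact convex set $K_\zeta:=\partial_\delta U(\zeta)$ contains $\partial H(\zeta)+\zeta+\sqrt{2\delta}\,\mathbb B$. This gives the first assertion. By John's ellipsoid theorem, there are a point $c_\zeta$ and a centered ellipsoid $J_\zeta$ with
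$$c_\zeta+J_\zeta\subset K_\zeta\subset c_\zeta+pJ_\zeta .$$
Call $c_\zeta+\frac12J_\zeta$ the *core* of $K_\zeta$. For fixed $\delta$, the volumes of the cores are bounded away from zero. For $\zeta\in Z$, the cores lie in the bounded set $\partial_1U(Z)$. A maximal family of points $\zeta_i\in Z$ with pairwise disjoint cores is therefore finite, and
$$\sum_i|E(\zeta_i)|\le(4p)^p\,|\partial_1U(Z)|.$$

Suppose that $z$ belongs to the cores of both $K_\zeta$ and $K_{\zeta'}$. The function $\Gamma_\zeta=U^*+U(\zeta)-\langle\zeta,\cdot\rangle$ is convex, has minimum zero, and satisfies $K_\zeta=\{\Gamma_\zeta\le\delta\}$. For $e\in\frac12J_\zeta$ we have $z+e\in K_\zeta$, whence
$$0\le\Gamma_{\zeta'}(z+e)=\Gamma_{\zeta'}(z)+\Gamma_\zeta(z+e)-\Gamma_\zeta(z)+\langle\zeta-\zeta',e\rangle\le2\delta+\langle\zeta-\zeta',e\rangle .$$
Using this for $\pm e$, we get $|\langle\zeta-\zeta',e\rangle|\le2\delta$, and then $\Gamma_{\zeta'}(z+e)\le4\delta$. By convexity, $\{\Gamma_{\zeta'}\le4\delta\}$ lies in a translate of $4K_{\zeta'}$. Thus $J_\zeta\subset4E(\zeta')$. Since $E(\zeta)\subset2pJ_\zeta$, it follows that
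$$E(\zeta)\subset8p\,E(\zeta'),\qquad|\langle\zeta-\zeta',e\rangle|\le8p\,\delta\quad\forall e\in E(\zeta).$$
The same holds with $\zeta$ and $\zeta'$ exchanged. By maximality, each core meets a selected one, and (3.1) follows. $\square$

**THEOREM 3.2.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have a nonempty compact convex graph, and let $q>m+1$. For almost every $A$ there is a finite constant $\kappa(A)$ such that*
$$d(x,M_A(y'))^q\le\kappa(A)\,\|y-y'\|\qquad\forall y,y'\in\operatorname{dom}M_A,\ \forall x\in M_A(y).\tag{3.2}$$
*More precisely, for each $R>0$ there is $c=c(F,q,R)$ such that the least constant in (3.2) satisfies*
$$|\{A\mid\|A\|\le R,\ \kappa(A)>t\}|\le c/t\qquad(t>0).\tag{3.3}$$

*Proof.* Put $K=\operatorname{Gph}F$. After rescaling $x$, we may assume that $\operatorname{dom}F$ has diameter at most one. Below, $c$ denotes positive constants depending only on $F$ and $R$.

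For $\delta>0$ and $0<\ell\le1$, let $W(\delta,\ell)$ consist of the matrices $A$ with $\|A\|\le R$ for which there exist $(x_0,u_0)\in K$ and $y'\in\operatorname{dom}M_A$ such that
$$\|y'-u_0-Ax_0\|\le\delta,\qquad d(x_0,M_A(y'))\ge2\ell .$$
We shall prove that
$$|W(\delta,\ell)|\le c\,\delta\,\ell^{-m-1}.\tag{3.4}$$
This suffices. Indeed, if $\kappa(A)>t$, take $x,y,y'$ violating (3.2) with the constant $t$, and choose $\ell=2^{-j}$, $j\ge1$, with $2\ell\le d(x,M_A(y'))<4\ell$. Then $A\in W((4\ell)^q/t,\ell)$. Summing (3.4) over $j$ gives (3.3).

Since (3.4) is trivial for $\delta>\ell^2$, assume that $\delta\le\ell^2$.

*Step 1: an almost flat chord.* Let $A\in W(\delta,\ell)$, and let $(x_1,u_1)$ minimize
$$\|y'-u-Ax\|+(\delta/\ell)\|x-x_0\|$$
over $K$. The minimal value is at most $\delta$, so $\|x_1-x_0\|\le\ell$ and $d(x_1,M_A(y'))\ge\ell$. In particular, $y'-u_1-Ax_1=\rho\lambda$ with $0<\rho\le\delta$ and $\|\lambda\|=1$. The optimality condition provides $e$ with $\|e\|\le\delta/\ell$ such that $(x_1,u_1)$ maximizes
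$$\langle A^T\lambda+e,x\rangle+\langle\lambda,u\rangle\tag{3.5}$$
over $K$. Moving from $(x_1,u_1)$ toward a point of $K$ with $u+Ax=y'$, we find $(x_1+h,u_1+w)\in K$ with
$$\|h\|=\ell,\qquad w+Ah=s\lambda,\qquad0<s\le\delta .$$
At this point, (3.5) is within $\delta$ of its maximum.

Some coordinate of $\lambda$ has modulus at least $m^{-1/2}$. The resulting $2m$ cases differ only by permutations and sign changes of the coordinates of $\mathbb R^m$. It is therefore enough to estimate the set of $A$ for which $\lambda_m\ge m^{-1/2}$.

Let a hat denote the first $m-1$ coordinates or rows, and let $v^T$ be the last row of $A$. For $m=1$ the hatted objects are void, and the zero-dimensional space has measure one. After division by $\lambda_m$, the functional (3.5) becomes $\langle\zeta,(x,\hat u)\rangle+u_m$, where
$$\zeta=(v+\hat A^T\eta+e',\eta),\qquad\|\eta\|\le\sqrt m,\qquad\|e'\|\le\sqrt m\,\delta/\ell .\tag{3.6}$$
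Thus $\zeta$ lies in a fixed compact set $Z\subset\mathbb R^p$, where $p=n+m-1$. Apply Proposition 3.1 to
$$H(\zeta)=\max\{\langle\zeta,(x,\hat u)\rangle+u_m\mid(x,u)\in K\}.$$
Both $(x_1,\hat u_1)$ and $(x_1,\hat u_1)+m^{-1/2}(h,\hat w)$ belong to $\partial_\delta H(\zeta)$. Since $\zeta+\partial_\delta H(\zeta)\subset\partial_\delta U(\zeta)$, we have $(h,\hat w)\in\sqrt m\,E(\zeta)$. Also $\|\hat w+\hat Ah\|\le\delta\le\sqrt\delta$. For the index $i$ in (3.1), we conclude that
$$(h,-\hat Ah)\in E_i:=8p(\sqrt m+1)E(\zeta_i),\qquad|\langle\zeta-\zeta_i,\cdot\rangle|\le c\delta\ \text{ on }E_i.\tag{3.7}$$

*Step 2: the first $m-1$ rows.* Define
$$E_i(\hat A)=\{g\in\mathbb R^n\mid\|g\|\le\ell,\ (g,-\hat Ag)\in E_i\}.$$
Let $\mathcal A_i$ be the compact set of matrices $\hat A$ with $\|\hat A\|\le R$ for which $E_i(\hat A)$ contains a vector of length $\ell$. The convex set $E_i(\hat A)$ contains $(1+R)^{-1}\sqrt\delta\,\mathbb B$. For $\hat A\in\mathcal A_i$, its part in $\{\|g\|\ge\ell/2\}$ therefore contains a cone of volume at least $c^{-1}\ell\,\delta^{(n-1)/2}$.

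On the other hand, for fixed $g$ with $\|g\|\ge\ell/2$,
$$|\{\hat A\mid\|\hat A\|\le R,\ (g,-\hat Ag)\in E_i\}|\le c\,\ell^{1-m}\,|\{\hat u\mid(g,\hat u)\in E_i\}|.$$
Integration over $g$ and Fubini's theorem yield
$$|\mathcal A_i|\le c\,\ell^{-m}\delta^{-(n-1)/2}|E_i|.\tag{3.8}$$

*Step 3: the last row.* Write $\zeta_i=(\xi_i,\eta_i)$. Evaluate the inequality in (3.7) at $(g,-\hat Ag)$ and use (3.6). The unknown multiplier $\eta$ cancels, and $|\langle e',g\rangle|\le\sqrt m\,\delta$. Hence
$$|\langle v-\xi_i+\hat A^T\eta_i,g\rangle|\le c\delta\qquad\forall g\in E_i(\hat A).\tag{3.9}$$
For fixed $\hat A\in\mathcal A_i$, this confines $v$ to the intersection of a ball of radius $c\sqrt\delta$ with a slab of width $c\delta/\ell$. That intersection has measure at most $c\,\delta^{(n+1)/2}/\ell$.

The convex body $E_i(\hat A)$ depends continuously on $\hat A$. So the pairs $(\hat A,v)$ with $\hat A\in\mathcal A_i$ that satisfy (3.9) form a compact set. By (3.8), its measure is at most $c\,\delta\,\ell^{-m-1}|E_i|$. Every matrix under consideration belongs to one of these sets, and $\sum_i|E_i|\le c$. This proves (3.4). $\square$

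**COROLLARY 3.3.** *Let $\operatorname{Gph}F$ be a finite union of closed convex sets. For almost every $A$, the mapping $M_A$ is calm of every order $\gamma\in(0,1/(m+1))$ at every point of its graph.*

*Proof.* Let $K_j$ be the convex pieces. Apply Theorem 3.2 to all nonempty sets $K_j\cap N\mathbb B$, $N\in\mathbb N$, and all rational $q>m+1$. Discard the union of the exceptional sets.

Given $(\bar y,\bar x)\in\operatorname{Gph}M_A$, take $N>\|(\bar x,\bar y-A\bar x)\|$. For nearby $(y,x)\in\operatorname{Gph}M_A$, the point $(x,y-Ax)$ lies in some $K_j\cap N\mathbb B$ that also contains $(\bar x,\bar y-A\bar x)$. Now use (3.2) for this set with $y'=\bar y$. $\square$

For $m=1$, a disc shows that (3.2) cannot hold in general with $q<2$. The next example settles the other values of $m$.

**EXAMPLE 3.4.** *For $m\ge2$ there is a compact convex graph such that, for almost every $A$ near zero, (3.2) fails for every $q\in(0,m+1)$.*

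We take $n=1$; further variables can be fixed at zero. Choose pairwise disjoint closed cubes $W_i\subset[0,1]^{m-1}$, $i\ge1$, with side lengths $w_i$. Divide $W_i$ into cubes of side $4r_i$. Over the center $\hat a$ of each small cube, place the column of balls $B(a,r_i)\subset\mathbb R^m$ with
$$a=(a_1,\hat a),\qquad a_1\in(\theta+4r_i\mathbb Z)\cap[-2,2].$$
The offsets $\theta$ of the columns are independent and uniformly distributed in $[0,4r_i)$. All these balls are disjoint.

For $A=(\hat A,v)$ in the unit ball of the $\ell^1$-norm, put $\sigma(a)=a_1-\langle\hat A,\hat a\rangle+v$. A given column contains a center with
$$0<|\sigma(a)|\le r_i^{m-1/i}\tag{3.10}$$
with probability $\frac12r_i^{m-1-1/i}$. The probability that no column over $W_i$ does so is at most $\exp(-\frac12(w_i/4)^{m-1}r_i^{-1/i})$. Choose $r_i$ so that this is below $2^{-i}$. By the Borel–Cantelli lemma and Fubini's theorem, the offsets can be fixed so that almost every such $A$ satisfies (3.10), for some center $a$, for all large $i$.

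Summing over all the balls $B(a,r)$, define
$$\varphi(s)=\tfrac12\|s\|^2+\tfrac12\sum(r^2-\|s-a\|^2)_+ .$$
This is the supremum of $\frac12\|\cdot\|^2$ and a family of affine functions. It is therefore convex, and on $B(a,r)$ it is affine with gradient $a$. Let
$$\operatorname{Gph}F=\{(x,u)\mid\varphi(x,\hat u)\le u_m\le c_0\},$$
where $c_0$ exceeds $\varphi$ on all the balls.

For a center satisfying (3.10), put $\hat y=\hat a+\hat Aa_1$. The convex function $\psi(x)=\varphi(x,\hat y-\hat Ax)+vx$ has slope $\sigma(a)$ for $|x-a_1|\le r_i/2$. Set
$$y=(\hat y,\psi(a_1)),\qquad y'=(\hat y,\psi(a_1)-|\sigma(a)|r_i/2).$$
Then $a_1\in M_A(y)$ and $d(a_1,M_A(y'))=r_i/2$, while $\|y-y'\|\le r_i^{m+1-1/i}$. The assertion follows as $i\to\infty$.

**REMARK 3.5.** We do not decide whether $q=m+1$ is admissible in Theorem 3.2. Example 3.4 concerns the uniform estimate (3.2); no sharpness is claimed for the pointwise statement of Corollary 3.3.

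## 4. Calmness of nonconvex inequalities

We begin by verifying condition (F). The constraint qualification needed for this purpose is ordinary calmness, which can be checked by the criteria of [14], [11].

**PROPOSITION 4.1.** *Condition (F) holds in each of the following cases.*

(a) *$f=g-h$ with finite convex functions $g,h$. If $g$ is $L$-Lipschitz on $(R+1)\mathbb B$, then $I_R\le(L+R)^n|\mathbb B|$, whatever $h$ is.*

(b) *$f=\varphi+\iota_C$, where $\varphi$ is DC and $C=M(0)\ne\emptyset$ for*
$$M(y)=\{x\in C_0\mid G(x)+y\in D\}.$$
*Here $G$ is DC, $C_0$ and $D$ are finite unions of closed convex sets, and $M$ is calm at $(0,x)$ for every $x\in C$.*

(c) *$f$ is proper, lower semicontinuous, and definable in an o-minimal structure on the real field.*

*Proof.* (a) Let $g_j,h_j$ be mollifications of $g,h$ with radii $1/j$, and put $G_j=g_j+\frac12\|\cdot\|^2$. Let $X_j$ be the set of points of $\operatorname{int}R\mathbb B$ at which $\nabla^2(G_j-h_j)\succeq0$. Let $n_j(z)$ be the number of $x\in X_j$ with $\nabla(G_j-h_j)(x)=z$.

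On $X_j$ we have $0\preceq\nabla^2(G_j-h_j)\preceq\nabla^2G_j$. The mapping $\nabla G_j$ is injective and sends $R\mathbb B$ into $(L+R)\mathbb B$. By the area formula,
$$\int n_j(z)\,dz=\int_{X_j}\det\nabla^2(G_j-h_j)\le\int_{R\mathbb B}\det\nabla^2G_j\le(L+R)^n|\mathbb B|.$$
For almost every $z$, the local minimizers of $f^z$ are strict. Any finite collection of them persists under a sufficiently close uniform approximation. Thus $N_R(z)\le\liminf_jn_j(z)$, and Fatou's lemma applies.

(b) The residual $\pi(x)=d(x,C_0)+d(G(x),D)$ is DC and vanishes exactly on $C$. Projecting onto $C_0$ and using calmness, we get $d(\cdot,C)\le c\pi$ near each point of $C$. By compactness, this holds on $R\mathbb B$ with a single constant $c$.

Let $\Lambda$ be a common Lipschitz constant on $(R+1)\mathbb B$ of the functions $\varphi^z$ with $\|z\|\le2R$. A local minimizer of $\varphi^z$ over $C$ in $\operatorname{int}R\mathbb B$ is an unconstrained local minimizer of $\varphi^z+\Lambda d(\cdot,C)$, and hence of $\varphi^z+c\Lambda\pi$. Apply (a) to $\varphi+c\Lambda\pi$.

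(c) The sets of local minimizers of $f^z$ form a definable family. Its countable members are finite, and their cardinalities have a common bound [7, Chapter 3]. Hence $N_R$ is essentially bounded. $\square$

The main result of this section refers to the mapping $M_v$ in (1.1).

**THEOREM 4.2.** *Let $f$ satisfy condition (F), and let $R>0$. There is a function $\kappa:R\mathbb B\to(0,\infty]$ with*
$$|\{v\in R\mathbb B\mid\kappa(v)>t\}|\le256\cdot15^nI_R/t\qquad(t\ge256)\tag{4.1}$$
*such that the following statements hold whenever $\kappa(v)<\infty$.*

(a) *The set $S(v)\cap\operatorname{int}R\mathbb B$ is finite.*

(b) *If $x\in\operatorname{dom}f$, $B(x,\ell)\subset R\mathbb B$, and $0<\ell\le d(x,S(v))$, then*
$$\min_{B(x,\ell)}f_v\le f_v(x)-\ell^2/\kappa(v).\tag{4.2}$$

(c) *If $(\bar y,\bar x)\in\operatorname{Gph}M_v$ and $\|\bar x\|<R$, then for all $x$ near $\bar x$,*
$$d(x,M_v(\bar y))^2\le\kappa(v)\,(f_v(x)-\bar y)_+.\tag{4.3}$$

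*In particular, for almost every $v\in\mathbb R^n$, the mapping $M_v$ is calm of order $1/2$ at every point of its graph.*

*Proof.* Define a Borel measure of total mass $I_R$ by
$$\mu(E)=\int_{2R\mathbb B}\#\{p\in\operatorname{int}R\mathbb B\mid p\text{ is a local minimizer of }f^z,\ z-p\in E\}\,dz.$$
Put $k(v)=\lfloor5^n\mu^*(v)\rfloor$ and $\kappa(v)=128(k(v)+1)$. Then (4.1) follows from (2.1). Fix $v\in R\mathbb B$ with $k:=k(v)<\infty$.

Call a ball $B(a,r)\subset R\mathbb B$ *flat* if $f(a)<\infty$ and
$$f_v\ge f_v(a)-r^2/8\quad\text{on }B(a,r).$$
We claim that, for every $r>0$, at most $k$ flat balls of radius $r$ can have pairwise disjoint interiors.

Let $B(a,r)$ be flat, and let $z=v+a+w$ with $\|w\|\le r/4$. Then $\|z\|\le2R$. Up to an additive constant,
$$f^z(x)=f_v(x)+\tfrac12\|x-a\|^2-\langle w,x-a\rangle.$$
On the boundary of the ball we obtain
$$f^z(x)-f^z(a)\ge-r^2/8+r^2/2-r^2/4>0.$$
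So $f^z$ has a local minimizer $p\in\operatorname{int}B(a,r)$, and $\|z-p-v\|\le5r/4$. Balls with disjoint interiors supply different minimizers. If there are $N$ such balls, then
$$\mu(B(v,5r/4))\ge N\,|B(0,r/4)|=N\,5^{-n}|B(v,5r/4)|.$$
Thus $N\le k$, as claimed.

Small balls around local minimizers are flat, so (a) follows.

For (b), put $m(\rho)=\min_{B(x,\rho)}f_v$. For $0<\rho\le\ell$ this minimum is attained only on the boundary sphere, because $\operatorname{int}B(x,\ell)$ contains no local minimizer. Let $J=2k+1$ and $r=\ell/(2J)$. For $j=1,\dots,J$, choose a minimizer $a_j$ of $f_v$ on $B(x,(2j-1)r)$.

Since $\|a_j-x\|=(2j-1)r$, the balls $B(a_j,r)\subset B(x,2jr)$ have pairwise disjoint interiors. At least $k+1$ of them are not flat, and for each of these
$$m(2jr)<m((2j-1)r)-r^2/8 .$$
As $m$ is nonincreasing,
$$f_v(x)-m(\ell)\ge\frac{(k+1)\ell^2}{32(2k+1)^2}\ge\frac{\ell^2}{128(k+1)}.$$

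For (c), let $x\in\operatorname{dom}f$ be close to $\bar x$. Then $B(x,\|x-\bar x\|)\subset R\mathbb B$. By (a), we also have $\|x-\bar x\|\le d(x,S(v))$, whether or not $\bar x\in S(v)$. Hence (b) applies to every $\ell$ with $0<\ell<d(x,M_v(\bar y))$, and it gives
$$\bar y<\min_{B(x,\ell)}f_v\le f_v(x)-\ell^2/\kappa(v).$$
This proves (4.3). The last assertion follows by letting $R$ run through $\mathbb N$. $\square$

**REMARK 4.3.** The order $1/2$ is optimal, as $f=\|\cdot\|^2$ shows. The rate $1/t$ in (4.1) is optimal too: for $f=0$ on the line, (4.2) forces $\kappa(v)\ge R/|v|$.

Lipschitz continuity cannot replace condition (F).

**EXAMPLE 4.4.** Let $E\subset\mathbb R$ be a measurable set such that both $E$ and its complement meet every interval in positive measure. Let $f$ be Lipschitz with $f'=1$ almost everywhere on $E$ and $f'=-1$ almost everywhere off $E$. For $|v|<1$, the function $f_v$ is monotone on no interval, so its local minimizers are dense.

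Given a compact interval $J_i$, choose a local minimizer $x_i\in J_i$ with $f_v(x_i)>\min_{J_i}f_v$. Choose $\ell_i\in(0,1/2]$ such that $x_i$ minimizes $f_v$ on $B(x_i,\ell_i)$. By continuity, there is a compact interval $J_{i+1}\subset J_i$, at most half as long, on which
$$f_v(x_i)-\ell_i^{\,i}<f_v<f_v(x_i).$$
Let $\bar x$ be the common point of these intervals, and put $\bar y=f_v(\bar x)$. Then $x_i\to\bar x$ and $d(x_i,M_v(\bar y))\ge\ell_i$, while $0<f_v(x_i)-\bar y<\ell_i^{\,i}$. So $M_v$ is calm of no positive order at $(\bar y,\bar x)$.

## 5. Applications and limitations

**5.1. Error bounds for all right-hand sides.** In the following statement, the exceptional perturbations do not depend on the right-hand side.

**COROLLARY 5.1.** (a) *Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be finite unions of closed convex sets. Almost every $A$ has the following property. For every $y$ such that $\Omega=\{x\in C\mid Ax+y\in D\}$ is nonempty, every $\gamma\in(0,1/(m+1))$, and every bounded set $X$, there is $L>0$ with*
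$$d(x,\Omega)\le L\,d(Ax+y,D)^\gamma\qquad\forall x\in C\cap X.$$

(b) *Let $\varphi_1,\dots,\varphi_s$ be DC, and let $C$ be as in Proposition 4.1(b). Almost every $v$ has the following property. For every $t\in\mathbb R$ such that*
$$\Omega=\{x\in C\mid\varphi_i(x)-\langle v,x\rangle\le t,\ i=1,\dots,s\}$$
*is nonempty, and every bounded set $X$, there is $L>0$ with*
$$d(x,\Omega)\le L\max_i\,(\varphi_i(x)-\langle v,x\rangle-t)_+^{1/2}\qquad\forall x\in C\cap X.$$

*Proof.* For (a), use Corollary 3.3 with $\operatorname{Gph}F=C\times D$ and with $-A$ in place of $A$. For (b), use Theorem 4.2 with $f=\max_i\varphi_i+\iota_C$. This gives the estimates near each point of $\Omega$. Near every other point of $C$ the residual is bounded away from zero. Compactness completes the proof. $\square$

By projection onto $\Omega$, sufficiently large multiples of the right-hand sides above are local exact penalties on $C$ for every locally Lipschitz objective.

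**5.2. Quadratic growth and stability of local solutions.** In [14, section 4.2], calmness of the sublevel set mapping leads to first-order growth, and boundary conditions lead to upper Lipschitz behavior of solutions. Theorem 4.2 gives generic counterparts without a boundary condition.

**THEOREM 5.2.** *In the setting of Theorem 4.2, let $\kappa=\kappa(v)<\infty$, and let $\phi:\mathbb R^n\to\mathbb R$ be Lipschitz with constant $\varepsilon$.*

(a) *Each $\bar x\in\operatorname{dom}f$ with $\|\bar x\|<R$ satisfies exactly one of the relations*
$$f_v(x)\ge f_v(\bar x)+\|x-\bar x\|^2/\kappa\quad\text{for all }x\text{ near }\bar x,$$
$$\min_{B(\bar x,\ell)}f_v\le f_v(\bar x)-\ell^2/\kappa\quad\text{for all small }\ell>0.$$

(b) *If $\varepsilon$ is small enough, then $f_v+\phi$ has a local minimizer within distance $\kappa\varepsilon$ of each point of $S(v)\cap\operatorname{int}R\mathbb B$.*

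(c) *If $x\in\operatorname{dom}f$ minimizes $f_v+\phi$ on a ball $B(x,r)\subset R\mathbb B$ with $r>\kappa\varepsilon$, then $d(x,S(v))\le\kappa\varepsilon$.*

*Proof.* Let $\bar x\in S(v)$. Nearby points with the same value would also be local minimizers, so $\bar x$ is strict by Theorem 4.2(a). Thus $d(x,M_v(f_v(\bar x)))=\|x-\bar x\|$ near $\bar x$, and (4.3) gives the first relation. If $\bar x\notin S(v)$, then $d(\bar x,S(v))>0$, and (4.2) gives the second.

For (b), minimize $f_v+\phi$ over a ball around $\bar x$ on which the growth estimate holds. A minimizer $x$ satisfies $\|x-\bar x\|^2/\kappa\le\varepsilon\|x-\bar x\|$. For small $\varepsilon$ it is an interior point of the ball.

If (c) were false, we could choose $\ell$ with $\kappa\varepsilon<\ell<\min\{r,d(x,S(v))\}$. By (4.2), $f_v+\phi$ would decrease within $B(x,\ell)$ by at least $\ell^2/\kappa-\varepsilon\ell>0$, a contradiction. $\square$

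**5.3. Stationary point mappings.** For a convex function, $(\partial f)^{-1}$ is calm at almost every point of its domain, by Mignot's theorem [22, Theorem 9.65]. For a semialgebraic function, the same follows from [8]. One might expect this for DC functions as well, and expect the restriction $r>\kappa\varepsilon$ in Theorem 5.2(c) to be unnecessary. Both expectations are wrong.

**THEOREM 5.3.** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, and let $0<\theta<1$. There are a DC function $f$ on $\mathbb R^2$ and a compact set $V\subset[-1,1]^2$ with $|V|\ge4\theta$ such that the following holds for each $v\in V$. The function $f_v$ has a unique global minimizer $\bar x$, and there are $v_k\to v$ and strict local minimizers $b_k$ of $f_{v_k}$ with $b_k\to\bar x$, $b_k\ne\bar x$, and*
$$\|v_k-v\|\le\omega\big(\min\{\|b_k-\bar x\|,\ f_v(b_k)-f_v(\bar x)\}\big).\tag{5.1}$$

*Proof.* We construct a convex function with many creases and then cut a narrow pit into each crease. Choose $\gamma_k\in(0,1)$, $k\ge0$, with $\prod_k\gamma_k^2\ge\theta$.

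*Step 1: a convex function.* At stage $k$ we have a convex function $u_k$ and finitely many points $a$, called *vertices*. Each is the center of an open disc $U_a$ of radius at most $2^{-k}$, and these discs have disjoint closures. On $U_a$,
$$u_k(a+x)=u_k(a)+\langle c_a,x\rangle+\sigma(x),\qquad\sigma(x)=\alpha_k|x_1|+\beta_k|x_2|,\tag{5.2}$$
where $0<\alpha_k,\beta_k\le1$. The rectangles $P_a=\partial u_k(a)$ have disjoint interiors. Let $P_a'=c_a+\gamma_k(P_a-c_a)$. We start with $u_0(x)=|x_1|+|x_2|$ and the single vertex $0$.

Choose $\eta=\eta_k>0$ so small that $a+\{\sigma\le7\eta/(1-\gamma_k)\}\subset U_a$ for all $a$. Put
$$\beta_{k+1}=\gamma_k\beta_k/2,\qquad\zeta_k=\eta(1-\gamma_{k+1})\beta_{k+1}.$$
Only now choose an integer $N=N_k\ge\max\{k+1,\,2/\omega(\zeta_k)\}$. Put $\alpha_{k+1}=\gamma_k\alpha_k/N$ and
$$\tau(x)=5\eta+\alpha_{k+1}\sum_{i=1}^N|x_1-i\eta/N|+\beta_{k+1}\big(|x_2-\eta|+|x_2+\eta|\big).$$
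Then $\tau>\sigma$ on $[-2\eta,2\eta]^2$, and $\tau\le\gamma_k\sigma+7\eta$ everywhere.

Define $u_{k+1}$ by replacing $\sigma$ with $\max\{\sigma,\tau\}$ in (5.2), for each $a$. The change is confined to a compact subset of the discs. Hence $u_{k+1}$ is locally convex and therefore convex. Also $0\le u_{k+1}-u_k\le7\eta_k\le7\cdot2^{-k}$.

The new vertices are $a+(i\eta/N,\pm\eta)$, $1\le i\le N$. Their rectangles divide $P_a'$ into $N$ columns and two rows. We call
$$b=a+\big((i+\tfrac12)\eta/N,\pm\eta\big),\qquad1\le i\le N,$$
the *crease points* of this stage. Near such a point,
$$u_{k+1}(b+x)=u_{k+1}(b)+\langle c_b,x\rangle+\beta_{k+1}|x_2|,\tag{5.3}$$
where $c_b=c_a+((2i-N)\alpha_{k+1},\pm\beta_{k+1})$.

Around the new vertices and crease points, choose discs of radius at most $\min\{\eta/2,2^{-k-1}\}$ on which the respective local formulas hold. Take them with pairwise disjoint closures inside $a+(-2\eta,2\eta)^2$. This completes the induction.

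The functions $u_k$ converge uniformly to a convex function $u$. The discs $U_b$ of all crease points are pairwise disjoint. No later stage changes the function on $U_b$, so (5.3) holds there for $u$.

*Step 2: the tilts.* Let $V$ be the intersection over $k$ of the unions of the rectangles $P_a$ of stage $k$. It is compact, and $|V|=4\prod_k\gamma_k^2\ge4\theta$.

For $v\in V$, there is a unique vertex $a_k$ of stage $k$ with $v\in P'_{a_k}$. The discs $U_{a_k}$ are nested and shrink to a point $\bar x$ that lies in all of them. Since $v\in\operatorname{int}\partial u_k(a_k)$, the point $a_k$ is the only minimizer of $(u_k)_v$. In the limit, $\bar x$ minimizes $u_v$.

Near $\operatorname{bd}U_{a_k}$ we have $u=u_k$, so no point of this circle minimizes $u_v$. The convex set of minimizers therefore lies in every $U_{a_k}$ and equals $\{\bar x\}$.

For each crease point $b$ we have $\bar x\notin\operatorname{cl}U_b$. Hence the lower semicontinuous function
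$$(x,v)\mapsto u_v(x)-\min u_v=u(x)-\langle v,x\rangle+u^*(v)$$
has a positive lower bound $e_b$ on the compact set $\operatorname{cl}U_b\times V$.

*Step 3: the pits.* Choose $s_b>0$ with $\sum_bs_b\le1$. For $b$ as in (5.3), set
$$\chi_b(b+x)=(t_b-s_b|x_1|-\beta_{k+1}|x_2|)_+ ,$$
where $0<t_b\le e_b/6$ is so small that the support of $\chi_b$ lies in $U_b$. Define
$$f=u-3\sum_b\chi_b,\qquad w(x)=u(x)+\sum_bs_b|(x-b)_1|.$$
The function $w$ is finite and convex. On $U_b$, by (5.3), $(w+\chi_b)(b+x)$ is the sum of a convex function and $\max\{t_b,\,s_b|x_1|+\beta_{k+1}|x_2|\}$. Adding finitely many $\chi_b$ to $w$ thus gives a locally convex, hence convex, function. Passing to the limit shows that $w+\sum_b\chi_b$ is convex. Therefore
$$f=(u+3w)-3\Big(w+\sum_b\chi_b\Big)$$
is DC. For $v\in V$ we have $f(\bar x)=u(\bar x)$, and the choice of $t_b$ gives
$$f_v(x)-f_v(\bar x)\ge\tfrac12\big(u_v(x)-u_v(\bar x)\big)\qquad\forall x.\tag{5.4}$$
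So $\bar x$ is the unique global minimizer of $f_v$. Near a crease point,
$$f(b+x)=f(b)+\langle c_b,x\rangle+3s_b|x_1|+4\beta_{k+1}|x_2|.\tag{5.5}$$

*Step 4: the estimate.* Fix $v\in V$ and $k$, and write $a=a_k$. By symmetry, assume that $a_{k+1}=a+(i\eta/N,-\eta)$. Take the crease point
$$b_k=a+\big((i+\tfrac12)\eta/N,\eta\big)$$
in the opposite row. Let $v_k$ have the first coordinate of $c_{b_k}$ and the second coordinate of $v$. The second coordinates of $v$ and $c_{b_k}$ differ by at most $3\beta_{k+1}$. By (5.5), $b_k$ is a strict local minimizer of $f_{v_k}$. Moreover,
$$\|v_k-v\|\le2\alpha_{k+1}\le2/N_k\le\omega(\zeta_k),\qquad\|b_k-\bar x\|\ge\eta\ge\zeta_k .$$

Since $v\in P'_{a_{k+1}}$, we have $(c_a-v)_2\ge(1-\gamma_{k+1})\beta_{k+1}$. Comparison with the crease point $b'=b_k-(0,2\eta)$ gives
$$u_v(b_k)-u_v(\bar x)\ge u_v(b_k)-u_v(b')=2\eta\,(c_a-v)_2\ge2\zeta_k .$$
By (5.4), $f_v(b_k)-f_v(\bar x)\ge\zeta_k$, and (5.1) follows. Finally, $v_k\to v$ because $N_k\to\infty$, and $b_k\to\bar x$ because $b_k\in U_{a_k}$. $\square$

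Recall that the Kurdyka–Łojasiewicz inequality for $f_v$ at $\bar x$, in the form of [1], requires
$$\psi'(f_v(x)-f_v(\bar x))\,d(0,\partial f_v(x))\ge1\tag{5.6}$$
for all $x$ near $\bar x$ at which $f_v(x)-f_v(\bar x)$ is small and positive. Here $\psi$ is continuous and concave, $\psi(0)=0$, and $\psi$ is $C^1$ with $\psi'>0$ to the right of zero. This inequality can fail for an individual convex function [3]. For DC functions, the failure can survive a random tilt.

**COROLLARY 5.4.** *There are a DC function $f$ on $\mathbb R^2$ and a set of tilts $v$ of positive measure for which $f_v$ has a unique global minimizer $\bar x$ with the following properties:*

(a) *$M_v$ is calm of order $1/2$ everywhere, and $f_v$ grows quadratically at $\bar x$;*

(b) *neither $S$ nor $(\partial f)^{-1}$ is calm of any positive order at $(v,\bar x)$;*

(c) *$f_v$ does not satisfy the Kurdyka–Łojasiewicz inequality at $\bar x$.*

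*Proof.* Take $\omega(t)=e^{-1/t}$ in Theorem 5.3, and remove from $V$ the null set of Theorem 4.2. Then (a) follows from Proposition 4.1 and Theorems 4.2 and 5.2.

Since $b_k\in S(v_k)\subset(\partial f)^{-1}(v_k)$, statement (b) follows from (5.1) as soon as $\bar x$ is isolated in $(\partial f)^{-1}(v)$. This holds after removing another null set. Indeed, by [10] the graph of the Clarke subdifferential of a DC function on $\mathbb R^2$ has locally finite two-dimensional upper Minkowski content, and hence locally finite two-dimensional Hausdorff measure. Almost every fiber of its projection onto the subgradient variable is therefore locally finite.

For (c), put $t_k=f_v(b_k)-f_v(\bar x)$, so that $0<t_k\to0$. We have $v_k-v\in\partial f_v(b_k)$. By concavity, the left-hand side of (5.6) at $b_k$ is at most $\psi(t_k)\,t_k^{-1}e^{-1/t_k}$, which tends to zero. $\square$
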